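\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newcommand{\und}[1]{\underline{#1}}
\newcommand{\mbb}[1]{\mathbb{#1}}
\newcommand{\mcal}[1]{\mathcal{#1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{An Exact Rank Threshold for Functional Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional factor models split the covariance of a curve or image into an analytic component of rank $K$ and a banded component. Existing theory identifies the two from $M$ sampling points in $D$ dimensions when $K$ is at most about $M\prod_{d=1}^D(1/2-\delta_d)$, where the $\delta_d$ are the bandwidths. This bound halves with each added dimension and falls as the band widens. We show that if $\delta_d<1/144$ along a single, sufficiently resolved axis, then every analytic covariance with $2K+1\le M$ is identified on almost every grid. This is the classical count for uncorrelated errors, although the band may now hide a fixed fraction of all covariances. The count is exact: for $2K\ge M$, we construct a model that is unidentified on almost every grid. For arbitrary bands we raise the known bound by a factor of at least $2^{D-1}$, and at bandwidths used in brain imaging we show that $2K+1\le M$ is the exact threshold for local identification. The main proof turns a second decomposition into a linear relation between polynomials, then excludes that relation by counting zeros of Wronskians.
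\end{abstract}

\section{Introduction}

A brain image varies on more than one spatial scale. Distant regions fluctuate together when they belong to a common network, while neighboring voxels are correlated for reasons that have little to do with such networks. Similar mixtures arise in many samples of curves and images. Factor analysis is an appealing way to describe the long-range part, but its output is meaningful only if that part can be told apart from the short-range part. How many factors can a finite set of measurements support?

For a vector of $M$ variables with uncorrelated errors, the classical answer is due to \citet{ar}. Their row-deletion condition identifies the common covariance of a $K$-factor model when $2K+1\le M$ and every $K$ rows of the loading matrix are independent. \citet{cp} arrive at the same critical grid size for functional data with independent measurement errors. More factors can be accommodated if a null set of loading matrices is discarded \citep{btb}. Such generic statements, however, say nothing about a given system of loading functions, whose sampled values may lie in the discarded set on every grid.

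\citet{dp} allowed errors to be correlated within a distance $\delta$. For analytic loadings on an interval, they proved identification on almost every grid when $K\le(1/2-\delta)M-1$. \citet{slr} carried this result to $D$-dimensional grids of resolution $M_1\times\dots\times M_D$ and made it the basis of a method for studying functional connectivity. Their finite-resolution identifiability theorem (Section 3.2 of their Supplement A) requires
\begin{equation}\label{eq:old}
K\le K^*=\prod_{d=1}^D\left\lfloor\left(\tfrac12-\delta_d\right)M_d-1\right\rfloor .
\end{equation}
To our knowledge, this is the best bound available for all analytic loadings. Both papers locate an invertible $K\times K$ submatrix that avoids the band, then fill in the band one entry at a time. This strategy cannot reach the Anderson--Rubin count. When $D=1$ and the band extends $w$ places from the diagonal, no $K\times K$ submatrix avoids it once $2K>M-w$.

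We improve on \eqref{eq:old} in three ways, with no further assumption on the loadings. First, and mainly, we prove that $2K+1\le M$ suffices when the band is narrow along one axis, where narrow still permits a width proportional to the domain. Second, we show that this count cannot be improved for any band. Third, we treat wider bands, for which we remove the exponential loss in $D$ and, under a milder restriction on the width, find the exact threshold for local identification.

Section \ref{sec:mod} sets up the model and describes these results, Section \ref{sec:est} gives their consequence for estimation, and Section \ref{sec:disc} lists what remains open. Formal statements and all proofs are in Supplement A.

\section{The Model and its Identification}\label{sec:mod}

\subsection{Discretely-Observed Data}

We work in the setting of \citet{slr}. A random function on $[0,1]^D$ has the form
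\[
X(\und s)=\sum_{k=1}^K l_k(\und s)f_k+\epsilon(\und s),
\]
where $K\ge1$, the loading functions $l_k$ are real analytic and linearly independent, and the factors $f_k$ are standardized, uncorrelated, and independent of $\epsilon$. Its covariance kernel is $g+b$. The \emph{global} kernel is $g(\und s,\und s')=\sum_k l_k(\und s)l_k(\und s')$. The \emph{local} kernel $b$ is continuous and $\und\delta$-banded, meaning that it vanishes whenever $|s_d-s_d'|\ge\delta_d>0$ for some $d$.

Cut the domain into $M=M_1\cdots M_D$ equal cells, with each $M_d\ge2$. A \emph{grid} is a choice of one point in each cell, and ``almost every grid'' refers to Lebesgue measure. Give the cell with multi-index $\und m$ the number $1+\sum_d(m_d-1)\Pi_d$, where $\Pi_d=M_1\cdots M_{d-1}$, and write $\und s_i$ for the point in cell $i$. The sampled covariance matrix is then
\[
C=G+B,\qquad G=LL^T,\qquad L_{ik}=l_k(\und s_i),\qquad B_{ij}=b(\und s_i,\und s_j).
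\]
Let $w_d=\min\{\lceil\delta_dM_d\rceil,M_d-1\}$. The matrix $B$ vanishes outside the \emph{band} $H$, the set of pairs of cells whose multi-indices differ by at most $w_d$ along every axis $d$. We measure the band by its width and its volume,
\[
w=\sum_{d=1}^Dw_d\Pi_d\qquad\text{and}\qquad\Delta=\prod_{d=1}^D(2w_d+1).
\]
For $(i,j)\in H$, the difference $i-j$ lies in $[-w,w]$ and takes at most $\Delta$ values. The axes may be ordered to make $w$ smallest.

\subsection{Identification of $(G,B)$ from $C$}\label{sec:id}

\begin{definition}
A \emph{completion} of $G$ is a complex $M\times M$ matrix of rank at most $K$ that agrees with $G$ outside $H$. We call $G$ \emph{identified} if it is its only completion, and \emph{locally identified} if it is isolated among its completions.
\end{definition}

If $G$ is identified, any other model with at most $K$ factors, the same band, and the same $C$ has the same $(G,B)$. This is the conclusion of the theorem of \citet{slr}. The definition also lets the competing model depend on the grid, as their proof does and as estimation requires.

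Our main result, Theorem \ref{thm:main}, states that $G$ is identified on almost every grid whenever
\begin{equation}\label{eq:main}
K\le\left\lfloor\frac{M-1}{2}\right\rfloor\qquad\text{and}\qquad 144\,w\le M .
\end{equation}
Since $w<(w_D+1)\Pi_D$, the second condition follows from $144(w_D+1)\le M_D$. It therefore holds for all large $M_D$ when $\delta_D<1/144$, whatever the bandwidths along the other axes. Theorem \ref{thm:sharp} shows that the first condition is necessary for a guarantee covering all analytic loadings, even a local one.

Two further results concern wider bands. By Theorem \ref{thm:wide}, $G$ is identified on almost every grid if
\begin{equation}\label{eq:wide}
2K+w+\min\{w+1,\Delta\}\le M .
\end{equation}
By Theorem \ref{thm:local}, it is locally identified on almost every grid if
\begin{equation}\label{eq:local}
K\le\left\lfloor\frac{M-1}{2}\right\rfloor\qquad\text{and}\qquad 4(w+2\Delta)\le M .
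\end{equation}

Condition \eqref{eq:wide} contains \eqref{eq:old}. Indeed, if the factors $a_d$ in \eqref{eq:old} are positive, then $w_d<\delta_dM_d+1$ gives $2a_d\le M_d-1-2w_d$, so
\[
\frac{M-1-2w}{2}=\sum_d\frac{M_d-1-2w_d}{2}\,\Pi_d\ \ge\ a_D\Pi_D\ \ge\ 2^{D-1}K^*.
\]
Table \ref{tab} gives examples. Its last two rows use the slice and volume resolutions, and the bandwidth, of the fMRI study in \citet{slr}.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|r|r|r}
Resolution & $\delta_d$ & $K^*$ & Identified here & $\lfloor (M-1)/2\rfloor$\\
\hline\hline
$10000$ & 0.005 & 4,949 & 4,999 & 4,999\\
$1000\times1000$ & 0.005 & 244,036 & 499,999 & 499,999\\
$65\times77$ & 0.1 & 725 & 2,111 & 2,502\\
$65\times77\times60$ & 0.1 & 16,675 & 133,214 & 150,149
\end{tabular}
\caption{Numbers of factors guaranteed by \eqref{eq:old} and by \eqref{eq:main} or \eqref{eq:wide}. In every row, the last column is the exact threshold for local identification.}
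\label{tab}
\end{table}

\subsection{Outline of the Argument}

Analyticity makes identification an all-or-nothing property of the sampling points. We may therefore move the points out of their cells while holding the index pattern $H$ fixed. Shrinking them to one location along a curve replaces the loadings by monomials with widely separated weights, as in the flat limit of kernel matrices \citep{df,bu}. In this limit, the null space of a second completion becomes a linear relation between polynomials $p$ and $q$. The relation lowers degree, and the values of $q$ on a set of nodes are governed by the values of $p$ at nodes with nearby indices.

We next divide the indices into blocks and wrap each block around, so that its last nodes repeat its first. Every node then has a copy away from the ends of its block, which nearly decouples the blocks. When $2K+1\le M$, the drop in degree forces the relation to send some nonzero polynomials to zero. These polynomials are visible on many blocks, and each such block imposes its own constraints on the relation. A Wronskian bound \citep{eh,gk} shows that there are too many constraints.

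\section{Estimation}\label{sec:est}

Identification is all that the matrix completion estimators of \citet{dp} and \citet{slr} need from the grid. Let $\hat C_n$ be the empirical covariance of $n$ independent copies of $X$, let $A$ be the indicator matrix of the complement of $H$, and let $\mathscr P\ge0$ be a continuous roughness penalty. We use the following version of their estimator:
\begin{equation}\label{eq:est}
\hat G_n\in\operatorname*{arg\,min}_{\theta\succeq0,\ \tr\theta\le2\tr\hat C_n}
\left\{\|A\circ(\hat C_n-\theta)\|_F^2+\alpha_n\mathscr P(\theta)+\tau_n\rank(\theta)\right\}.
\end{equation}
Theorem \ref{thm:cons} shows that $\hat G_n$ and its rank are consistent whenever $G$ is identified, and hence on almost every grid under \eqref{eq:main} or \eqref{eq:wide}. When $2K\ge M$, Gaussian versions of the models in Theorem \ref{thm:sharp} generate identically distributed data, so no estimator is consistent for all of them.

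\section{Discussion}\label{sec:disc}

For bands that are narrow along one axis, the number of factors that can always be identified is exactly $\lfloor(M-1)/2\rfloor$. It depends on neither the dimension nor the bandwidth.

We have not optimized the constant 144. Some restriction on the band is unavoidable: if a row of $G$ has fewer than $K$ entries outside $H$, the corresponding row of $L$ can be perturbed without changing them. For intermediate bands, including $\delta_d=0.1$, we obtain the exact local threshold but only bracket the global one, as in Table \ref{tab}. Closing that gap is an open problem. Finally, like the results they improve, ours concern almost every grid and do not certify a particular one.

\clearpage
\begin{center}
\textbf{\Large Supplement A: An Exact Rank Threshold for Functional Factor Models}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}

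\section{Notation and Definitions}

\subsection{Configurations}

Let $\Omega=(0,1)^D$. A \emph{configuration} is any $(\und s_1,\dots,\und s_M)\in\Omega^M$, whether or not its points lie in their cells. We define $L$, $G$ and completions for a configuration as for a grid, always with the same index set $H$. A property of almost every configuration is a property of almost every grid.

We use three standard facts. A real analytic function on a connected open set is either identically zero or nonzero almost everywhere. Linearly independent analytic functions on an interval have a Wronskian that is not identically zero \citep{bd}. Lastly, a coordinate projection of a constructible set, meaning a finite Boolean combination of zero sets of complex polynomials, is constructible (Chevalley's theorem; \citealp[Theorem 3.16]{harris}).

\subsection{Spaces of Polynomials}

Let $\mbb P_n$ be the space of complex polynomials in $\zeta$ of degree less than $n$, with the Euclidean norm on coefficients. For a subspace $\mcal X\subset\mbb P_n$ and a monic polynomial $\phi$, let $\rk(\mcal X;\phi)$ be the dimension of the space of remainders of $\mcal X$ modulo $\phi$. Remainders depend continuously on monic $\phi$ of fixed degree. Limits of subspaces are taken in the Grassmannian, which is compact. When both a subspace and a linear map converge, an upper bound on the rank of the restricted map passes to the limit.

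Given nodes $z_1,\dots,z_M$, put $\omega_S(\zeta)=\prod_{i\in S}(\zeta-z_i)$ and $\omega=\omega_{\{1,\dots,M\}}$. Let $\xi_k=(z_i^{k-1})_{i\le M}$. When the nodes are distinct, we encode a pair of vectors $x,y\in\mbb C^M$ by the polynomials $p,q\in\mbb P_M$ with
\begin{equation}\label{eq:code}
x_i=p(z_i)/\omega'(z_i),\qquad y_i=q(z_i).
\end{equation}
Knowing the subvectors $x_T$ and $y_S$ is equivalent to knowing $p\bmod\omega_T$ and $q\bmod\omega_S$. Expanding $p/\omega=\sum_ix_i/(\zeta-z_i)$ in powers of $1/\zeta$ gives the first of the equivalences
\begin{equation}\label{eq:deg}
\xi_1^Tx=\dots=\xi_j^Tx=0\iff p\in\mbb P_{M-j},\qquad
y\in\operatorname{span}(\xi_1,\dots,\xi_j)\iff q\in\mbb P_j ,
\end{equation}
and the second is immediate.

\section{Theoretical Support}

\subsection{Identifiability for Narrow Bands}

Three lemmas prepare for the main theorem. The first contains our only use of analyticity.

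\begin{lemma}\label{lem:flat}
\begin{enumerate}
\item[(a)] Either $G$ is identified for almost every configuration, or it is unidentified for almost every configuration.
\item[(b)] Let $z_1,\dots,z_M$ be distinct real numbers. Every dense set of configurations contains a sequence whose global covariances have the form $G_n=\sum_{k=1}^K\lambda_{k,n}\xi_{k,n}\xi_{k,n}^T$, with real vectors $\xi_{k,n}\to\xi_k$, weights $\lambda_{k,n}>0$, and $\lambda_{k+1,n}/\lambda_{k,n}\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider the pairs $(L,E)$ of complex matrices with $E\ne0$ supported on $H$ and $\rank(LL^T+E)\le K$. They form a constructible set, and so does its projection onto $L$. Hence identification is decided by which of finitely many polynomials vanish at $L$. As a function on $\Omega^M$, each of these is identically zero or nonzero almost everywhere.

(b) Write $\und l=(l_1,\dots,l_K)^T$. Choose $K$ points of $\Omega$ at which $\und l$ takes independent values, and join them by a path in $\Omega$. A close polynomial approximation $\gamma$ of this path stays in $\Omega$, and the components of $\und l\circ\gamma$ are independent. Shift the parameter so that their Wronskian is nonzero at the interior point $0$. The first $K$ Taylor coefficients of $\und l\circ\gamma$ then form a basis of $\mbb R^K$. Rotating $\und l$ to the associated Gram--Schmidt basis leaves $G$ unchanged and gives
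\[
l_k(\gamma(\zeta))=\beta_k\zeta^{k-1}+O(\zeta^k),\qquad\beta_k\ne0 .
\]
Let $\varepsilon_n\downarrow0$, and choose a configuration from the dense set within $\varepsilon_n^K$ of $(\gamma(\varepsilon_nz_i))_{i\le M}$. Column $k$ of its loading matrix is $\beta_k\varepsilon_n^{k-1}(\xi_k+O(\varepsilon_n))$. Take $\lambda_{k,n}=\beta_k^2\varepsilon_n^{2k-2}$.
\end{proof}

The second lemma says that a space of polynomials cannot have small rank on many separate clusters of nodes. It is the Pl\"ucker count of \citet{eh}, which also underlies the subspace designs of \citet{gk}. We include its short proof.

\begin{lemma}\label{lem:wr}
Given $J$ and $M$, there is $\eta>0$ with the following property. Let $\phi_1,\dots,\phi_J$ be monic of a common degree $m\le M$, with all roots of $\phi_a$ within $\eta$ of the integer $a$. Let $\mcal X\subset\mbb P_n$, $n\le M$, have dimension $u>0$ and codimension $c$. Then the average $x=J^{-1}\sum_a\rk(\mcal X;\phi_a)$ satisfies
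\[
\left(1-\frac xu\right)(m-x)\le\frac cJ .
\]
\end{lemma}

\begin{proof}
Put $x_a=\rk(\mcal X;\phi_a)\le\min\{u,m\}$. By convexity, it is enough to prove
\begin{equation}\label{eq:pl}
\sum_a(u-x_a)(m-x_a)\le uc .
\end{equation}
Suppose first that $\phi_a=(\zeta-a)^m$. The Wronskian of a basis of $\mcal X$ is nonzero and is independent of the basis up to a scalar. A basis with distinct degrees shows that its degree is at most $\sum_{k=1}^u(n-k)-\binom u2=uc$. Now take a basis with vanishing orders $o_1<\dots<o_u$ at $a$. Exactly $x_a$ of these are below $m$, so $o_k-(k-1)\ge m-x_a$ for $k>x_a$. The Wronskian thus vanishes at $a$ to order at least $\sum_k(o_k-k+1)\ge(u-x_a)(m-x_a)$. Summing over $a$ gives \eqref{eq:pl}.

If \eqref{eq:pl} failed for arbitrarily small $\eta$, there would be a sequence of counterexamples with fixed $n,m,u,x_1,\dots,x_J$, convergent spaces, and $\phi_a\to(\zeta-a)^m$. The ranks can only drop in the limit, which can only increase the left side of \eqref{eq:pl}. This contradicts the first case.
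\end{proof}

The third lemma converts a failure of identification into a relation between polynomials. For the rest of this subsection, put $r=M-K$ and $h=12w$.

\begin{lemma}\label{lem:rel}
Assume \eqref{eq:main}, and suppose $G$ is unidentified on a dense set of configurations. Let $z_1,\dots,z_M$ be real nodes, not necessarily distinct. Then there is an $r$-dimensional space $\mcal R\subset\mbb P_M\oplus\mbb P_M$ such that
\begin{equation}\label{eq:loc}
(p,q)\mapsto(p\bmod\omega_T,\ q\bmod\omega_S)\quad\text{has rank at most $|T|$ on $\mcal R$}
\end{equation}
whenever $T$ contains every index within distance $w$ of $S$. Moreover, one of the following holds.
\begin{enumerate}
\item[(I)] $\mcal R=\mcal X\oplus\mcal V$, where $\mcal X\subset\mbb P_r$, $\mcal V\subset\mbb P_K$, $\dim\mcal X\ge h$, and $\mcal V\ne0$.
\item[(II)] $\mcal R\subset\mbb P_{r+t}\oplus\mbb P_{K+1-t}$ for some $1\le t\le K$. In addition, $\mcal R$ has a subspace of dimension $r-h$ on which $\|p\|\le\|q\|$, and a subspace of dimension $h$ on which $\|q\|\le\|p\|$.
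\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat distinct nodes. Arbitrary nodes are a limit of distinct ones, and each conclusion passes to the limit along a subsequence on which the alternative, the dimensions and $t$ are constant.

Take $G_n$ from Lemma \ref{lem:flat}(b), with completions $G_n+E_n$ and $E_n\ne0$. Let $\mcal N_n$ be an $r$-dimensional subspace of $\ker(G_n+E_n)$, so that $G_n=-E_n$ on $\mcal N_n$. We encode pairs of vectors by \eqref{eq:code} and pass to subsequences freely. In particular, we may assume that $\rho=\dim G_n\mcal N_n$ is constant.

For large $n$, every $K$ rows of the matrix $(\xi_{1,n},\dots,\xi_{K,n})$ are independent, since this holds for the limiting Vandermonde matrix. If $\rho=0$, then $\mcal N_n=\ker G_n$, so each row of $E_n$ is a combination of the $\xi_{k,n}$. Each row also has at least $M-2w-1\ge K$ zeros, which forces $E_n=0$. Hence $\rho\ge1$.

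Suppose $\rho<r-h$, and let $\mcal R_n=(\mcal N_n\cap\ker G_n)\oplus G_n\mcal N_n$. The rows of $E_n$ indexed by $S$ are supported in $T$. So for $(x,y)\in\mcal R_n$, the vector $x_T$ lies in the kernel of the submatrix $(E_n)_{S,T}$, and $y_S$ lies in its range. The dimensions of this kernel and range sum to $|T|$, which gives \eqref{eq:loc}. The two summands of $\mcal R_n$ have dimensions $r-\rho$ and $\rho$, and by \eqref{eq:deg} their limits satisfy (I).

Suppose instead that $\rho\ge r-h$. Let $\mu_n>0$ be the $(r-h)$th largest singular value of $G_n$ on $\mcal N_n$, computed with the norms $\|p\|$ and $\|q\|$, and let
\[
\mcal R_n=\{(x,\,G_nx/\mu_n):x\in\mcal N_n\}.
\]
Here $y_S=-(E_n)_{S,T}\,x_T/\mu_n$, so \eqref{eq:loc} holds. The singular vectors supply the two subspaces in (II). Both properties pass to a limit $\mcal R$.

It remains to bound the degrees. We may assume that each $\lambda_{k,n}/\mu_n$ converges in $[0,\infty]$. Let $j$ be the number of $k\le K-1$ for which the limit is infinite. Because $\lambda_{k+1,n}/\lambda_{k,n}\to0$, the limit is infinite for $k\le j$ and zero for $k\ge j+2$. Let $(x,y)\in\mcal R$ be the limit of $(x_n,y_n)\in\mcal R_n$. The $\xi_k$ are independent, so the coefficients in
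\[
y_n=\sum_{k=1}^K\frac{\lambda_{k,n}}{\mu_n}\,(\xi_{k,n}^Tx_n)\,\xi_{k,n}
\]
converge. Therefore $\xi_k^Tx=0$ for $k\le j$, and $y\in\operatorname{span}(\xi_1,\dots,\xi_{j+1})$. By \eqref{eq:deg}, (II) holds with $t=K-j$.
\end{proof}

The main theorem follows by choosing nodes for which no such relation exists.

\begin{theorem}[Identifiability at the Exact Threshold]\label{thm:main}
Let $l_1,\dots,l_K$ be linearly independent real analytic functions on $[0,1]^D$. If $2K+1\le M$ and $144w\le M$, then on almost every grid, $G$ is the only matrix of rank at most $K$ that agrees with $C$ outside the band.
\end{theorem}

\begin{proof}
Suppose not. By Lemma \ref{lem:flat}(a), $G$ is unidentified on a dense set of configurations, so Lemma \ref{lem:rel} applies. Let $J=\lfloor M/h\rfloor\ge12$. Since $M+1\le(J+1)h$, we have
\begin{equation}\label{eq:sizes}
\frac{K+1}{J}\le\frac{(J+1)h}{2J}\le\frac{13}{24}h\qquad\text{and}\qquad r\ge6h .
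\end{equation}

\emph{Step 1: wrapping the blocks.} Divide the first $Jh$ indices into $J$ consecutive blocks, and number the positions within each block $1,\dots,12w$. In block $a$, give positions $1,\dots,10w$ distinct real nodes within $\eta$ of $a$, where $\eta$ comes from Lemma \ref{lem:wr}. For $1\le k\le2w$, give position $10w+k$ the same node as position $k$. Any remaining indices receive arbitrary nodes. Every run $S$ of $10w$ consecutive positions in block $a$ then has the same polynomial $\omega_S=:\phi_a$, whose roots are simple. Let $\Phi_a$ be the polynomial of the whole block, of degree $12w$.

Take $\mcal R$ from Lemma \ref{lem:rel} for these nodes. Let $\mcal X$ and $\mcal Y$ be its projections onto the first and second coordinates, and put
\[
\mcal U=\{p:(p,0)\in\mcal R\},\qquad\mcal V=\{q:(0,q)\in\mcal R\}.
\]
Then $\dim\mcal X+\dim\mcal V=\dim\mcal U+\dim\mcal Y=r$. In case (II), the two norm conditions give $\dim\mcal U\le h$ and $\dim\mcal X\ge h$. Thus $\dim\mcal X\ge h$ in both cases.

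For monic $\Phi$ and $\phi$, the rank of $(p,q)\mapsto(p\bmod\Phi,\,q\bmod\phi)$ on $\mcal R$ is at least $\rk(\mcal X;\Phi)+\rk(\mcal V;\phi)$, and at least $\rk(\mcal U;\Phi)+\rk(\mcal Y;\phi)$. To see this, project the image onto either coordinate. Applying \eqref{eq:loc} to positions $S=[w+1,11w]$ and $T=[1,12w]$ of block $a$ now gives
\begin{equation}\label{eq:two}
\rk(\mcal X;\Phi_a)+\rk(\mcal V;\phi_a)\le12w .
\end{equation}
Next, apply \eqref{eq:loc} to the two pairs
\[
S'=[w+1,6w],\quad T'=[1,10w],\qquad\text{and}\qquad S''=[6w+1,11w],\quad T''=[2w+1,12w].
\]
Both $\omega_{T'}$ and $\omega_{T''}$ equal $\phi_a$. On the subspace of $\mcal R$ where $\phi_a$ divides $p$, each of $q\bmod\omega_{S'}$ and $q\bmod\omega_{S''}$ therefore has rank at most $10w-\rk(\mcal X;\phi_a)$. These two remainders determine $q\bmod\phi_a$, because $\omega_{S'}$ and $\omega_{S''}$ are coprime with product $\phi_a$. Hence $(p\bmod\phi_a,\,q\bmod\phi_a)$ has rank at most $20w-\rk(\mcal X;\phi_a)$ on $\mcal R$, and
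\begin{equation}\label{eq:three}
\rk(\mcal U;\phi_a)\le\bigl(10w-\rk(\mcal X;\phi_a)\bigr)+\bigl(10w-\rk(\mcal Y;\phi_a)\bigr).
\end{equation}

From here on, we measure dimensions, codimensions, ranks and degrees in units of $h$. The inequality of Lemma \ref{lem:wr} is unaffected, and $\Phi_a$ and $\phi_a$ have degrees $1$ and $5/6$. Codimensions refer to the polynomial spaces named in (I) or (II).

\emph{Step 2: the space $\mcal V$ is small.} Let $\mcal X$ and $\mcal V$ have dimensions $u$ and $v$ and codimensions $e$ and $e'$. Then $u\ge1$ and $u+v\ge6$. The sum $e+e'$ is $K/h$ in case (I) and $(K+1)/h$ in case (II). We claim that
\begin{equation}\label{eq:claim}
e\ge\tfrac83v .
\end{equation}
We may assume $v>0$. Let $y$ be the average of $\rk(\mcal V;\phi_a)$ over the blocks. By \eqref{eq:two}, the average of $\rk(\mcal X;\Phi_a)$ is at most $1-y$. Since $(1-x/u)(1-x)$ decreases on $[0,1]$, Lemma \ref{lem:wr} yields
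\begin{equation}\label{eq:pair}
\left(1-\frac{1-y}{u}\right)y\le\frac eJ\qquad\text{and}\qquad
\left(1-\frac yv\right)\left(\frac56-y\right)\le\frac{e'}J .
\end{equation}
Adding these and using \eqref{eq:sizes}, we obtain
\begin{equation}\label{eq:sum}
\frac{y(1-y)}{u}+\frac{y(5/6-y)}{v}\ge\frac56-\frac{13}{24}=\frac7{24}.
\end{equation}
The left side is at most $1/(4u)+25/(144v)$. This function is convex and decreasing in each variable. On the region $u,v\ge1$, $u+v\ge6$, its maximum is therefore attained at $(1,5)$ or $(5,1)$, and equals $41/144<7/24$. Consequently $v<1$ and $u>5$. Now \eqref{eq:sum} gives $\frac7{24}\le(\frac15+\frac56)\frac yv$, that is, $y\ge\frac{35}{124}v$. The first inequality in \eqref{eq:pair} gives $e\ge\frac{48}5y\ge\frac{84}{31}v$, which proves \eqref{eq:claim}.

In case (I) we have $e=v>0$, contradicting \eqref{eq:claim}. So (II) holds.

\emph{Step 3: the space $\mcal U$ is too visible.} Put $\sigma=t/h>0$. Then $e=\sigma+v$, so \eqref{eq:claim} gives $v\le\frac35\sigma$ and $e\le\frac85\sigma$. Let $\nu\le1$ be the dimension of $\mcal U$, and let $c$ be the codimension of $\mcal Y$. From $\dim\mcal Y=r/h-\nu$ and $2K+1\le M$, we get
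\[
c+\sigma=\nu-\frac{M-2K-1}{h}\le\nu .
\]
It follows that $\nu>0$, that $v\le1$, and that $c+e\le\frac85\nu$.

Both $\mcal X$ and $\mcal Y$ have dimension at least $5$. When Lemma \ref{lem:wr} is applied to either of them with the $\phi_a$, its first factor is thus at least $5/6$. Their average ranks therefore fall short of $5/6$ by at most $e/10$ and $c/10$, respectively. By \eqref{eq:three}, the average $x$ of $\rk(\mcal U;\phi_a)$ satisfies
\[
x\le\frac{c+e}{10}\le\frac4{25}\nu\le\frac4{25}.
\]
Finally, $\mcal U$ has codimension $(r+t)/h-\nu=(K+1)/h-c$. Lemma \ref{lem:wr} and \eqref{eq:sizes} give
\[
\frac{13}{24}\ \ge\ \left(1-\frac x\nu\right)\left(\frac56-x\right)\ \ge\ \frac{21}{25}\cdot\frac{101}{150}=0.5656 ,
\]
which is false. This contradiction proves the theorem.
\end{proof}

\subsection{Sharpness}

The next example rests on the classical link between matrices of divided differences and rational interpolation \citep{loewner,aa}. The competing decompositions are themselves functional factor models.

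\begin{theorem}[Sharpness]\label{thm:sharp}
Let $2K\ge M$, and let $\und\delta$ be any positive bandwidths. There is a model with $K$ analytic factors such that, on almost every grid, there are models with $K$ analytic factors and continuous $\und\delta$-banded local kernels satisfying
\[
G_\varepsilon+B_\varepsilon=G+B,\qquad G_\varepsilon\ne G,\qquad G_\varepsilon\to G\ \text{ as }\varepsilon\downarrow0 .
\]
\end{theorem}

\begin{proof}
Let $x$ denote the first coordinate of $\und s$, and take $l_k(\und s)=1/(k+1-x)$. Write $\psi(x)=\sum_k1/(k+1-x)=P(x)/Q(x)$ in lowest terms, so that $\deg Q=K$ and $\deg P=K-1$. Then
\[
g(\und s,\und s')=\frac{\psi(x)-\psi(x')}{x-x'},
\]
read as $\psi'(x)$ when $x=x'$. On almost every grid, the first coordinates $x_1,\dots,x_M$ are distinct.

The linear map $(P_1,Q_1)\mapsto P_1Q-PQ_1$ sends real polynomials with $\deg P_1\le K$ and $\deg Q_1<K$ to polynomials of degree at most $2K$. It is injective because $P$ and $Q$ are coprime, and hence bijective. Since $M\le2K$, we can solve $P_1Q-PQ_1=\prod_i(x-x_i)$. Put
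\[
\psi_\varepsilon=\frac{P+\varepsilon P_1}{Q+\varepsilon Q_1}=\psi+\frac{\varepsilon\prod_i(x-x_i)}{Q\,(Q+\varepsilon Q_1)} .
\]
For small $\varepsilon$, partial fractions give $\psi_\varepsilon=c_0+\sum_kc_k/(a_k-x)$, with real $a_k$ near $k+1$ and $c_k$ near $1$ for $k\ge1$. Its divided difference is the global kernel of the independent analytic loadings $\sqrt{c_k}/(a_k-x)$. At each $x_i$, the functions $\psi_\varepsilon$ and $\psi$ have equal values and unequal derivatives. Thus $G_\varepsilon-G$ is a nonzero diagonal matrix tending to zero.

Take $b(\und s,\und s')=\prod_d(1-|s_d-s_d'|/\delta_d)_+$. Its Fourier transform is positive almost everywhere, so $B$ is positive definite. So is $B_\varepsilon=B+G-G_\varepsilon$ for small $\varepsilon$. Choose continuous functions $\chi_i$ with $\chi_i(\und s_i)=1$, supported in small disjoint neighborhoods of the $\und s_i$. The covariance kernel $\sum_{i,j}(B_\varepsilon)_{ij}\chi_i(\und s)\chi_j(\und s')$ has sampled matrix $B_\varepsilon$. It is $\und\delta$-banded when the neighborhoods are small, because $(B_\varepsilon)_{ij}\ne0$ requires $|s_{i,d}-s_{j,d}|<\delta_d$ for all $d$.
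\end{proof}

\subsection{Identifiability for Wider Bands}

For arbitrary bands, we use the imputation step of \citet{dp}, starting from larger submatrices than those of \citet{slr}. For $D=1$, the result is essentially that of \citet{dp}.

\begin{theorem}[Arbitrary Bands]\label{thm:wide}
If $2K+w+\min\{w+1,\Delta\}\le M$, then $G$ is identified on almost every grid.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:flat}(b), no order-$K$ minor of $L$ vanishes identically. Hence all $K\times K$ submatrices of $G$ are invertible on almost every grid, as the two cited papers also show. Fix such a grid and a completion $\theta=G+E$. If $S$ and $T$ have size $K$ and $E_{S,T}=0$, then $\theta_{ij}=\theta_{i,T}G_{S,T}^{-1}\theta_{S,j}$, and likewise for $G$. Therefore
\begin{equation}\label{eq:imp}
E_{S,T}=0,\quad E_{i,T}=0,\quad E_{S,j}=0\quad\Longrightarrow\quad E_{ij}=0 .
\end{equation}
Let $S_0$ and $T_0$ be the first and last $K$ indices. By \eqref{eq:imp} with $S=T=S_0$, it suffices to show that the first $K$ rows and columns of $E$ vanish. Every deduction below also applies to $E^T$, since $\theta^T$ is a completion.

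Suppose $2K+w+\Delta\le M$, and let $I=[1,K+\Delta]$. Then $E_{I,T_0}=0$. Each column of $E$ has at most $\Delta$ nonzero entries, so it vanishes on some $S\subset I$ of size $K$. By \eqref{eq:imp}, the rows indexed by $I$ vanish, and so do the columns.

Suppose $2K+2w+1\le M$, and let $c=K+w+1$. Then $E_{[1,c],T_0}=0$ and $E_{S_0,[c,M]}=0$. By \eqref{eq:imp}, $E_{ij}=E_{ji}=0$ for $i\le c\le j$. In particular, row and column $c$ vanish. Assume inductively that rows and columns $k+1,\dots,c$ vanish. Column $k$ is then zero on $[1,c]\setminus[k-w,k]$, which has at least $K$ elements. By \eqref{eq:imp} with $T=T_0$, it is zero on $[1,c]$, and hence everywhere. The same holds for row $k$, which completes the induction.
\end{proof}

Local identification reduces to a linear condition on the null space of $G$, familiar from the case of diagonal errors \citep{shapiro}. We verify that condition by interpolation.

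\begin{theorem}[Local Identifiability]\label{thm:local}
If $2K+1\le M$ and $4(w+2\Delta)\le M$, then $G$ is locally identified on almost every grid.
\end{theorem}

\begin{proof}
Call a subspace $\mcal W\subset\mbb C^M$ \emph{separating} if the only $E$ supported on $H$ with $x^TEy=0$ for all $x,y\in\mcal W$ is $E=0$. Suppose $G$ has rank $K$ and has completions $G+E_n$ with $0\ne E_n\to0$. Then $\ker(G+E_n)\to\ker G$, and $x^TE_ny=0$ for $x\in\ker G$ and $y\in\ker(G+E_n)$. A limit point of $E_n/\|E_n\|_F$ shows that $\ker G$ is not separating. Since $G$ has rank $K$ almost everywhere, it suffices to prove that $\ker G$ is separating almost everywhere.

When $L$ has rank $K$, the matrix $\Gamma=\det(L^TL)I-L\operatorname{adj}(L^TL)L^T$ is a nonzero multiple of the projection onto $\ker G$. Separation means that $E\mapsto\Gamma E\Gamma$ is injective on matrices supported on $H$. The minors of this map are analytic in the configuration, so one separating configuration is enough. Separation is an open condition on $\mcal W$. By Lemma \ref{lem:flat}(b), we need only find distinct real nodes for which $\{x:\xi_1^Tx=\dots=\xi_K^Tx=0\}$ is separating. After using \eqref{eq:deg} and rescaling the rows and columns of $E$, we must deduce $E=0$ from
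\begin{equation}\label{eq:test}
\sum_{(i,j)\in H}E_{ij}F(z_i,z_j)=0\quad\text{for all $F(\zeta_1,\zeta_2)$ of degree less than $M-K$ in each variable.}
\end{equation}
Degrees up to $M/2$ are allowed here.

Let $\Sigma$ be a run of $w$ central indices, leaving at most $M/2$ indices on each side. Put $z_i=\sqrt2\,i$ to the right of $\Sigma$, and $z_i=i$ elsewhere. Let $H_0$ consist of the pairs in $H$ with neither index in $\Sigma$. Each such pair lies on one side of $\Sigma$. So $z_i-z_j$ takes at most $2\Delta$ values on $H_0$. Each nonzero value occurs on one side only, and hence for at most $M/2$ pairs, which lie in distinct rows and distinct columns.

Fix $(i,j)\in H_0$ with $i\ne j$. Let $F$ be the product of the following factors:
\begin{itemize}
\item $\omega_\Sigma(\zeta_1)\,\omega_\Sigma(\zeta_2)$;
\item $\zeta_1-\zeta_2-c$, for each value $c\ne z_i-z_j$ of the difference on $H_0$;
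\item either $\zeta_1-z_{i'}$ or $\zeta_2-z_{j'}$, for each other pair $(i',j')\in H_0$ with the same difference as $(i,j)$, divided as evenly as possible between the two variables.
\end{itemize}
Then $F$ has degree at most $w+2\Delta+M/4\le M/2$ in each variable, and $(i,j)$ is the only pair in $H$ at which it is nonzero. Thus $E_{ij}=0$.

Any remaining off-diagonal entry has an index in $\Sigma$. Fix an off-diagonal $(i,j)\in H$, write $H_i=\{k:(i,k)\in H\}$, and take
\[
F=(\zeta_1-\zeta_2)\;\omega_{(\Sigma\cup H_j)\setminus\{i\}}(\zeta_1)\;\omega_{(\Sigma\cup H_i)\setminus\{j\}}(\zeta_2),
\]
which has degree at most $w+\Delta$ in each variable and is nonzero at $(z_i,z_j)$. Suppose $(i',j')$ contributes to \eqref{eq:test}. If $i'\in\Sigma$, then $i'=i$, so $j'\in H_i$, and so $j'=j$. The case $j'\in\Sigma$ is symmetric. Thus $E_{ij}=0$, and $E$ is diagonal.

Finally, monomials in \eqref{eq:test} give $\sum_iE_{ii}z_i^k=0$ for $0\le k\le2(M-K)-2$. This range contains $0,\dots,M-1$, so $E=0$.
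\end{proof}

\subsection{Estimation}

Consistency follows from identification by a standard compactness argument.

\begin{theorem}[Consistency]\label{thm:cons}
Suppose $G$ is identified and the sampled values of $X$ have finite fourth moments. If $\tau_n\to0$, $n\tau_n\to\infty$ and $0\le\alpha_n=o(\tau_n)$, then the estimator \eqref{eq:est} satisfies $\hat G_n\to G$ in probability and $\Pr(\rank\hat G_n=K)\to1$.
\end{theorem}

\begin{proof}
We have $\|\hat C_n-C\|_F^2=O_P(1/n)$ and $0<\tr G\le\tr C$. So $G$ is feasible with probability tending to one, and the objective at $G$ is $\tau_n(K+o_P(1))$. It follows that $\|A\circ(G-\hat G_n)\|_F\to0$ in probability. It also follows that, with probability tending to one, $\hat G_n$ lies in the compact set $\{\theta\succeq0:\rank\theta\le K,\ \tr\theta\le3\tr C\}$. On this set, the continuous function $\|A\circ(G-\theta)\|_F$ vanishes only at $G$. Hence $\hat G_n\to G$ in probability. All matrices near $G$ have rank at least $K$, which gives the second claim.
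\end{proof}

\end{document}
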